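# A sharp congestion threshold for finding equilibria in multistage transport models

Claude

*Autonomous unpublished manuscript*

We study the combined trip distribution and traffic assignment model with a general deterrence function and find an explicit critical level of congestion. Below it, the equilibrium is unique, and balancing with averaged costs converges linearly at a rate independent of the network. Above it, there can be exponentially many equilibria, averaging can fail for every choice of weights, and finding an equilibrium to a fixed accuracy is PPAD-hard on planar networks. The critical level is infinite only for the entropy model.

**Keywords:** multistage transport model, gravity model, deterrence function, balancing method, inexact oracle, uniqueness, PPAD.

## 1. Introduction

An equilibrium of a two-stage transport model consists of a trip matrix $x$ and link travel times $t$ satisfying

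$$x_{ij}=F(T_{ij}(t))\,e^{\lambda_i+\mu_j},\qquad \sum_j x_{ij}=L_i,\qquad \sum_i x_{ij}=W_j, \tag{1}$$

$$t_e=\tau_e(f_e),\qquad f=\sum_w x_w\pi^w,\qquad \pi^w\in\partial T_w(t). \tag{2}$$

Here $w=(i,j)$ runs over a given set $OD$ of admissible origin–destination pairs. The concave function $T_w(t)$ is the length of a shortest simple route, and $\pi^w_e\in[0,1]$ is the share of the trips of $w$ that use link $e$. Thus (2) is Wardrop's principle, and (1) is the gravity model with *deterrence function* $F$. Link times have the BPR form $\tau_e(f)=\bar t_e+\kappa_ef^{q_e}$, with $\bar t_e,\kappa_e\ge0$ and integer $q_e\ge1$.

Let $X$ be the set of positive matrices on $OD$ with margins $L,W$. We assume $X\neq\emptyset$ and put $N=\sum_iL_i$. For $x\in X$, system (2) is the optimality condition of Beckmann's convex program [11]. It determines the trip times uniquely, and we denote them by $T_w[x]$.

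For $F(T)=e^{-\beta T}$, the *entropy model*, the whole system (1), (2) reduces to convex optimization [2]. Gasnikov et al. [1] solve the corresponding saddle problem by combining balancing with a universal gradient method; see [3, 4] for later developments. Calibrated models, however, often use $F(T)=T^{-\alpha}$ or $T^{-\alpha}e^{-\beta T}$ [5]. The reduction then fails,¹ and one alternates the two stages with some averaging. The absence of convergence guarantees for alternation is pointed out in [3]. We determine how far beyond the entropy model the problem remains tractable.

Fix an interval $I=[T_-,T_+]$ with rational endpoints $0<T_-<T_+$, and a function $\varphi=-\ln F\in C^1(I)$ whose derivative is positive somewhere. In statements about running time, $\varphi$ is polynomial-time computable, the data are rational, and the exponents are written in unary.

**Definition 1.** *For $p>0$, an instance belongs to $\mathcal N(p)$ if, for every $x\in X$, some solution of (2) satisfies*

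$$T_w[x]\in I,\qquad \sum_e\pi^w_ef_e\tau_e'(f_e)\le p\,T_w[x]\qquad(w\in OD).$$

The sum is the delay that one trip imposes on all other trips. Its bound holds automatically if all $q_e\le p$.

**Definition 2.** *A matrix $x\in X$ is an $\varepsilon$-equilibrium if, for some $\lambda,\mu$,*

$$|\ln x_{ij}+\varphi(T_{ij}[x])-\lambda_i-\mu_j|\le\varepsilon\qquad((i,j)\in OD). \tag{3}$$

The critical level $p_*\in(0,\infty]$ is given by

$$\frac1{p_*}=\min_{\beta>0}\ \max_{T\in I}\ \frac{T(\varphi'(T)-\beta)^2}{4\beta}. \tag{4}$$

The minimum is attained, since the maximum tends to infinity as $\beta\to0$ or $\beta\to\infty$. Hence $p_*=\infty$ exactly for the entropy model. Our main result is that three properties of $\mathcal N(p)$ change at this same point.

| | $p<p_*$ (Theorem 1) | $p>p_*$ (Theorem 2) |
|---|---|---|
| Equilibria | exactly one | can be exponentially many |
| Alternation with averaging | converges linearly | can fail for all weights |
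| Finding an $\varepsilon$-equilibrium | polynomial in size and $\ln\varepsilon^{-1}$ | PPAD-hard for a constant $\varepsilon$ |

For example, if $F(T)=T^{-\alpha}$, the best $\beta$ in (4) is $\alpha/\sqrt{T_-T_+}$, and

$$p_*=\frac4\alpha\left((T_+/T_-)^{1/4}-(T_-/T_+)^{1/4}\right)^{-2}.$$

For $\alpha=2$ and $T_+/T_-=16$ this gives $p_*=8/9$. The standard quartic BPR function, with coefficient $0.15$, reaches this level at about $1.17$ times capacity.

The closest earlier work is that of Bar-Gera and Boyce [6], who apply averaging with constant weights to a nonconvex combined model. Fixed-point uniqueness results such as [7] rely on monotone demand, which (1) need not provide. For logit assignment, constant weights are analysed near equilibrium in [8]. Klimm and Warode [9] prove PPAD-hardness when each class of travellers has its own link costs. In our model all travellers share the same link times and one fixed deterrence function. We know of no earlier sharp threshold or hardness result for (1), (2).

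Section 2 treats $p\le p_*$. Section 3 constructs the networks for $p>p_*$. Section 4 shows that every non-exponential $F$ remains hard, at sufficiently high congestion, when all connected pairs are admissible. Section 5 contains concluding remarks.

---

¹ One can substitute $\varphi(T_w(t))$ for the cost in the saddle problem of [1]. This loads each trip onto the network with weight $\varphi'(T_w)$, so the result does not in general satisfy (2).

## 2. Balancing with averaged costs

Throughout this section the instance belongs to $\mathcal N(p)$. We first bound the response of trip times to a change in demand.

**Proposition 1.** *The map $x\mapsto T[x]$ is well defined and Lipschitz on $X$. Suppose $x+sv\in X$ for small $s$, and the derivative $\dot T$ of $T[x+sv]$ at $s=0$ exists. Then*

$$\sum_w\frac{x_w\dot T_w^2}{T_w}\le p\,\langle\dot T,v\rangle. \tag{5}$$

**Proof.** Take solutions of (2) for $x$ and $\tilde x$, and let $\Delta$ denote the second minus the first. By concavity,

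$$r_w=\langle\pi^w,\Delta t\rangle-\Delta T_w\ge0,\qquad \tilde r_w=\Delta T_w-\langle\tilde\pi^w,\Delta t\rangle\ge0.$$

Substitution gives

$$\langle\Delta T,\Delta x\rangle=\langle\Delta t,\Delta f\rangle+\langle x,r\rangle+\langle\tilde x,\tilde r\rangle. \tag{6}$$

Each $\tau_e$ is nondecreasing and Lipschitz on $[0,N]$, and $|\Delta T_w|\le\|\Delta t\|_1$. Therefore

$$\|\Delta t\|_2^2\le C\langle\Delta t,\Delta f\rangle\le C'\|\Delta t\|_2\|\Delta x\|_2,$$

which proves the first assertion.

Now let $\tilde x=x+sv$, and use at $x$ the solution from Definition 1. By (6), $r_w=O(s^2)$. If $\kappa_e>0$, then $\tilde t_e\to t_e$ implies $\tilde f_e\to f_e$. So on every link we can write $\Delta t_e=d_e\Delta f_e$ with $0\le d_e\to\tau_e'(f_e)$. The Cauchy–Schwarz inequality, over links with $f_e>0$, gives

$$\langle\pi^w,\Delta t\rangle^2\le\Big(\sum_e\pi^w_ef_ed_e\Big)\sum_e\frac{\pi^w_e\Delta t_e\Delta f_e}{f_e}\le(p+o(1))\,T_w\sum_e\frac{\pi^w_e\Delta t_e\Delta f_e}{f_e}.$$

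Multiply by $x_w/T_w$ and sum over $w$. By (2) and (6), the right side is at most $(p+o(1))\langle\Delta T,\Delta x\rangle$. Dividing by $s^2$ and letting $s\to0$ proves (5). ●

Put

$$c(x)=\big(\varphi(T_w[x])\big)_w,\quad \theta=\frac p{p_*},\quad \Omega=\max_I\varphi-\min_I\varphi,\quad \Lambda=pT_+\max_I|\varphi'|+\Omega.$$

For $x,y\in X$, let $KL(x,y)=\sum_wx_w\ln(x_w/y_w)$ and $J(x,y)=KL(x,y)+KL(y,x)$. Recall that $\|\sqrt x-\sqrt y\|_2^2\le KL(x,y)\le J(x,y)$.

**Proposition 2.** *For all $x,y\in X$,*

$$\langle c(x)-c(y),x-y\rangle\ge-\theta J(x,y), \tag{7}$$

$$\sum_wx_w\big(c_w(x)-c_w(y)\big)^2\le\Lambda^2J(x,y). \tag{8}$$

**Proof.** Let $v=x-y$ and $z=y+sv$, so that $J(x,y)=\int_0^1\sum_wv_w^2/z_w\,ds$. Inequality (5) holds at $z$ for almost every $s$. With $\beta$ the minimizer in (4),

$$\begin{aligned}\langle\dot c,v\rangle&=\beta\langle\dot T,v\rangle+\sum_w(\varphi'(T_w)-\beta)\dot T_wv_w\\&\ge\sum_w\Big[\frac{\beta z_w\dot T_w^2}{pT_w}+(\varphi'(T_w)-\beta)\dot T_wv_w\Big]\\&\ge-\sum_w\frac{pT_w(\varphi'(T_w)-\beta)^2}{4\beta}\,\frac{v_w^2}{z_w}\ \ge\ -\theta\sum_w\frac{v_w^2}{z_w}.\end{aligned}$$

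Integration gives (7).

Applying Cauchy–Schwarz to the right side of (5) gives $\sum_w z_w\dot T_w^2/T_w\le p^2T_+\sum_w v_w^2/z_w$. Hence $\sum_w z_w\dot c_w^2\le(\Lambda-\Omega)^2\sum_w v_w^2/z_w$. By Jensen's inequality,

$$\sum_w\min(x_w,y_w)\big(c_w(x)-c_w(y)\big)^2\le(\Lambda-\Omega)^2J(x,y).$$

Finally, $\sqrt{x_w}\le\sqrt{\min(x_w,y_w)}+|\sqrt{x_w}-\sqrt{y_w}|$ and $|c_w(x)-c_w(y)|\le\Omega$. The triangle inequality now gives (8). ●

Let $B(c)$ minimize $\sum_wx_w\ln x_w+\langle c,x\rangle$ over the closure of $X$. It is the only matrix in $X$ of the form $e^{-c_{ij}+\lambda_i+\mu_j}$, and it is what the balancing method computes. Consider the iteration

$$x^k=B(\bar c^k),\qquad \bar c^{k+1}=(1-h)\bar c^k+h\big(c(x^k)+\xi^k\big),\qquad \|\xi^k\|_\infty\le\delta\le1. \tag{9}$$

The terms $\xi^k$ represent errors in the inner problems. We take the entries of $\bar c^0$ within $\delta$ of $\varphi(I)$, and the same then holds for every $\bar c^k$. Iteration (9) is a Bregman proximal step. Our analysis uses the three-point identity familiar from relatively smooth optimization [10], although $c$ need not be a gradient or even monotone.

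**Theorem 1.** *Let $p<p_*$ and $0<h\le\big(1+\Omega+2\Lambda^2/(1-\theta)\big)^{-1}$. Every instance in $\mathcal N(p)$ has exactly one equilibrium matrix $x^*$, and*

$$\frac{KL(x^*,x^k)}N\le2(\Omega+1)\Big(1-\frac{h(1-\theta)}2\Big)^k+\frac{4\delta}{1-\theta}. \tag{10}$$

*An $\varepsilon$-equilibrium can be found in time polynomial in the input length and $\ln\varepsilon^{-1}$. For $p=p_*<\infty$, it can be found in time polynomial in the input length and $\varepsilon^{-1}$.*

**Proof.** Existence, for any $p$, follows from Brouwer's theorem applied to $\bar c\mapsto c(B(\bar c))$ on the cube $\varphi(I)^{OD}$. At an equilibrium, $\ln x+c(x)$ is orthogonal to $X-X$. For two equilibria $x,y$, inequality (7) therefore gives $(1-\theta)J(x,y)\le0$. This proves uniqueness.

*Convergence.* Write

$$V_k=KL(x^*,x^k),\quad J_k=J(x^*,x^k),\quad g^k=c(x^k)-c(x^*),\quad d=\sqrt{x^{k+1}}-\sqrt{x^k}.$$

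The vector

$$(1-h)(\ln x^{k+1}-\ln x^k)+h(\ln x^{k+1}-\ln x^*)+h(g^k+\xi^k)$$

is orthogonal to $X-X$. Pairing it with $x^{k+1}-x^*$ gives

$$(1-h)\big[V_{k+1}-V_k+KL(x^{k+1},x^k)\big]+hJ_{k+1}=-h\langle g^k+\xi^k,x^{k+1}-x^*\rangle.$$

By (7), $-\langle g^k,x^k-x^*\rangle\le\theta J_k$. Since $x^{k+1}-x^k=2\sqrt{x^k}\,d+d^2$ entrywise, (8) gives

$$|\langle g^k,x^{k+1}-x^k\rangle|\le2\Lambda\sqrt{J_k}\,\|d\|_2+\Omega\|d\|_2^2\le\frac{1-\theta}2J_k+\Big(\Omega+\frac{2\Lambda^2}{1-\theta}\Big)\|d\|_2^2.$$

By the choice of $h$, the last term multiplied by $h$ is at most $(1-h)KL(x^{k+1},x^k)$. Thus $E_k=(1-h)V_k+hJ_k$ satisfies

$$E_{k+1}\le E_k-\tfrac12h(1-\theta)J_k+2hN\delta.$$

We have $V_k\le E_k\le J_k$ and $J_0=\langle c(x^*)-\bar c^0,x^0-x^*\rangle\le2N(\Omega+1)$. Hence the right side of (10) bounds $E_k/N$. It therefore bounds both $V_k/N$ and $hJ_k/N$.

*Running time.* Let $m=|OD|$. Linear programming gives a matrix $x^\circ\in X$ of polynomial bit length; let $\sigma$ be its smallest entry. We claim that if the entries of $\bar c$ differ by at most $\Omega+2$, then every entry of $x=B(\bar c)$ is at least

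$$\underline x=N\Big(\frac{\sigma e^{-\Omega-2}}{2mN}\Big)^m.$$

Suppose $x_w<\sigma/2$. Decompose $x^\circ-x$ into at most $m$ alternating cycles whose signs agree with it. Some cycle through $w$ has weight at least $\sigma/(2m)$, so $x\ge\sigma/(2m)$ on its negative pairs. The alternating sum of $\ln x+\bar c$ around this cycle vanishes, and all entries of $x$ are at most $N$. The claim follows.

By the claim and (8),

$$\|\ln x^k-\ln x^*\|_\infty+\|g^k\|_\infty\le(1+\Lambda)\sqrt{J_k/\underline x}.$$

So $x^k$ satisfies (3) for polynomially large $k$ and $\ln\delta^{-1}$.

Both inner problems are explicit convex programs over rational polytopes. The ellipsoid method finds feasible points with objective error $\zeta$ in time polynomial in the input length and $\ln\zeta^{-1}$ [12]. For Beckmann's program, the squared error in link times is at most $2K\zeta$, where $K$ is a Lipschitz constant of the $\tau_e$. For the entropy program, the objective error of $\tilde x$ equals $KL(\tilde x,B(\bar c))$. The bound $\underline x$ then makes $\ln B(\bar c)-\ln\tilde x$ as small as required, and

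$$\tilde x=B\big(\bar c+\ln B(\bar c)-\ln\tilde x\big).$$

Both errors are therefore covered by (9), with polynomially large $\ln\zeta^{-1}$.

Finally, let $p=p_*$ and $\varepsilon\le1$. Replace $\varphi$ by $(1-\eta)\varphi$, where $\eta=\varepsilon/(2+2\max_I|\varphi|)$. By (4), the new model has $\theta=1-\eta$. Its $\varepsilon/2$-equilibria are $\varepsilon$-equilibria of the original model. ●

The rate in (10) does not depend on the size of the network, and the inner errors do not accumulate.²

---

² Each step of (9) contains a full assignment, whereas a step in [1, 4] needs only shortest routes and balancing. We claim no improvement over those methods for the entropy model itself.

## 3. Networks above the threshold

We first show that the failure of the condition $p\le p_*$ is always witnessed by two trip lengths.

**Proposition 3.** *If $p>p_*$, there are rational $T_1,T_2\in\operatorname{int}I$, positive rationals $D_1,D_2$ with sum $1$, and nonzero integers $z_1,z_2$ such that, with $g_\nu=\varphi'(T_\nu)$,*

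$$Q=\frac{z_1^2}{T_1D_1}+\frac{z_2^2}{T_2D_2}+p(g_1z_1+g_2z_2)(z_1+z_2)<0. \tag{11}$$

**Proof.** By continuity and homogeneity in $z$, it suffices to find real parameters with $T_\nu\in I$. Put $a(T)=(pT)^{-1/2}$ and $a_\nu=a(T_\nu)$. Taking $D_\nu$ proportional to $a_\nu|z_\nu|$ gives

$$Q/p=(a_1|z_1|+a_2|z_2|)^2+(g_1z_1+g_2z_2)(z_1+z_2).$$

If $\varphi'+a^2<0$ at some $T_1$, take $z_1=1$ and $z_2$ small.

Otherwise put $r=\sqrt{\varphi'+a^2}$. For $s\ge0$,

$$|\varphi'-s^2|\le2as\iff|r-a|\le s\le r+a.$$

No $s$ satisfies this on all of $I$. Indeed, $s=0$ would force $\varphi'\equiv0$, and $s>0$ would give $p\le p_*$ by taking $\beta=s^2$ in (4). Hence $|r_1-a_1|>r_2+a_2$ for some $T_1,T_2$.

If $r_1>a_1$, choose $z_1z_2<0$ and put $\Delta=(r_1-r_2)^2-(a_1+a_2)^2$. If $r_1<a_1$, choose $z_1z_2>0$ and put $\Delta=(a_1-a_2)^2-(r_1+r_2)^2$. In both cases $\Delta>0$, and expansion gives

$$Q/p=(r_1|z_1|-r_2|z_2|)^2-\Delta|z_1z_2|.$$

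This is negative for $|z_1|=r_2+\eta$, $|z_2|=r_1+\eta$ and small $\eta>0$. ●

The negative value in (11) may be very small. The balance constraints let us add up many copies of it, and this is enough to realize any linear interaction.³

**Proposition 4.** *Let $p>p_*$, and let $q>p_*$ be an integer. For every $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\eta>0$, there is a planar instance in $\mathcal N(p)$ with BPR exponent $q$ and the following properties. The set $X$ is affinely parametrized by $u\in(-1,1)^n$. The equilibria are the zeros of*

$$\Phi_k(u)=\ln\frac{1+u_k}{1-u_k}-(Au+b)_k+R_k(u),\qquad \|R_k\|_{C^1([-1,1]^n)}\le\eta. \tag{12}$$

*Every $\varepsilon$-equilibrium satisfies $\|\Phi(u)\|_\infty\le M\varepsilon$ for a number $M$ given by the construction.*

*Suppose also that $\eta$ is fixed, the entries of $A,b$ come from a fixed finite set, and every row and column of $A$ has $O(1)$ nonzero entries. Then $M=O(1)$, and the instance has $O(n)$ links and can be built in polynomial time.*

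**Proof.** Fix a rational $p'$ with $p_*<p'<\min(p,q)$, and put

$$\rho(s)=1-p'/q+(p'/q)s^q.$$

Then $\rho(1)=1$ and $\rho'(1)=p'$. Each admissible pair will receive a base flow $\bar x_w$, a sign, and an index $k$. The balance constraints will force $x_w=\bar x_w\pm u_k$.

*Corridors.* A corridor has parameters $T_\nu,D_\nu,z_\nu$ of the kind in Proposition 3, without the requirement $Q<0$. It also has a rational $\ell>0$ and indices $k_1,k_2$. Let $S$ be a large integer for which both numbers $S\ell/T_\nu$ are integers.

The corridor is a one-way road $[0,S\ell]$ with nodes at the multiples of $T_1$ and $T_2$. A link of length $d$ has time $d\rho(f/S)$. Each interval between consecutive multiples of $T_\nu$ carries $|z_\nu|$ pairs. Each such pair has its own origin and destination, attached to the ends of the interval by zero-time links. Its base flow is $SD_\nu/|z_\nu|$, its sign is that of $z_\nu$, and its index is $k_\nu$.

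Every corridor link then carries flow $S+Z$, where $Z=z_1u_{k_1}+z_2u_{k_2}$. Up to a constant, the signed sum of $\ln x_w+\varphi(T_w)$ over pairs of type $\nu$ is

$$\frac{z_\nu S\ell}{T_\nu}\Big[\ln\Big(1+\frac{z_\nu u_{k_\nu}}{SD_\nu}\Big)+\varphi\big(T_\nu\rho(1+Z/S)\big)-\varphi(T_\nu)\Big].$$

As $S\to\infty$, this converges in $C^1$ to

$$\ell z_\nu\Big[\frac{z_\nu u_{k_\nu}}{T_\nu D_\nu}+p'g_\nu Z\Big]. \tag{13}$$

We regard (13) as a contribution to row $k_\nu$ of a matrix. Three kinds of contribution are available.

1. With $k_1=k_2=k$ and the parameters from Proposition 3 for $p'$, the corridor adds $\ell Q<0$ to entry $(k,k)$.
2. With $k_1=k_2=k$ and $z_1=-z_2=1$, it adds a positive multiple of $\ell$ to that entry.
3. With $k_1=k\ne l=k_2$, it adds $\ell p'z_1z_2(g_1,g_2)$ to the entries $(k,l),(l,k)$, and otherwise changes only the diagonal.

Since $p_*<\infty$, the continuous function $\varphi'$ is nonconstant. It therefore takes two different positive values $g_1,g_2$ at rational interior points. The vectors $\pm(g_1,g_2)$ and $\pm(g_2,g_1)$ generate the plane as a cone. Hence finitely many corridors approximate $-A$ as closely as we wish: first match the off-diagonal entries, then correct the diagonal.

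*Cycles.* For each $k$, add two pairs with new zones, base flow $1$, and opposite signs. They contribute the logarithm in (12).

Orient positive pairs from origin to destination, and negative pairs in the opposite direction. Arrange all pairs of index $k$ in a cyclic order. Join the end of each to the start of the next by a path of two or three additional pairs through new zones. Call these additional pairs *wires*, and sign them by the same orientation rule. Give each wire base flow $S^2$.

There are $O(S)$ wires in a cycle, so their total contribution is a constant plus $O(1/S)$ in $C^1$. Wires of both signs are present. By increasing the base flow of one of them, we can bring the constant term of the whole signed sum arbitrarily close to $-b_k$.

Let $OD$ consist of the pairs just constructed, and let $L,W$ be the margins of $\bar x$. The bipartite graph $OD$ is a disjoint union of $n$ cycles with alternating signs. The solutions of the balance equations are thus exactly $x_w=\bar x_w\pm u_k$. For large $S$, they are positive exactly when $u\in(-1,1)^n$.

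A vector on an even cycle has the form $\lambda_i+\mu_j$ if and only if its alternating sum vanishes. This gives (12). Summing (3) around a cycle gives the bound $M\varepsilon$, where $M$ is the largest cycle length.

*The remaining roads.* Choose a rational $T_3\in I$ larger than all the $T_\nu$ used. Add a hub, with a link of constant time $T_3$ from every origin and a zero-time link to every destination. Origins have no incoming links, and destinations have no outgoing links.

For large $S$, corridor pairs strictly prefer their corridor. Every other pair has only the hub route, because at least one of its zones is attached to no corridor. This justifies the trip times used above, and they all lie in $I$. The ratio in Definition 1 is either zero or tends to $p'<p$. Deleting the hub leaves a forest, so the network is planar.

Under the final assumptions of the proposition, only finitely many local patterns occur. One value of $S$ and one finite table of rational parameters then serve all instances. ●

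For the complexity statement we use Pure-Circuit [14]. Its input is a circuit, possibly with cycles, in which each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to the following rules.

- NOT negates a Boolean input.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- PURIFY has two outputs. At least one is Boolean, and both equal the input if the input is Boolean.

This problem is PPAD-complete even if the graph joining gate inputs to outputs is bipartite with degree at most three [14, Corollary 2.3].

**Proposition 5.** *Let $y_k(u)=b_k-5\sum_{l\in\Gamma_k}u_l$. Here $b_k\in\{0,\pm4,-5\}$, and $\Gamma_k$ lists one or two indices different from $k$, possibly with repetition. Each index occurs $O(1)$ times in these lists. It is PPAD-hard to find $u\in[-1,1]^n$ such that, for all $k$,*

$$y_k(u)\ge4\ \Rightarrow\ u_k\ge0.9,\qquad y_k(u)\le-4\ \Rightarrow\ u_k\le-0.9. \tag{14}$$

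**Proof.** Read $u_k\ge0.9$ as $1$, $u_k\le-0.9$ as $0$, and other values as $\bot$. The form $-5u_l$ implements NOT, and $-5(u_l+u_{l'}+1)$ implements NOR.

For PURIFY, first negate the input into a new variable $u_l$. Give the two outputs the forms $-10u_l+4$ and $-10u_l-4$. The first output is $1$ if $u_l\le0$, and the second is $0$ if $u_l\ge0$. If the input is Boolean, both outputs equal it. ●

**Theorem 2.** *Let $p>p_*$, and let $q>p_*$ be an integer. Among planar instances in $\mathcal N(p)$ with BPR exponent $q$:*

*(a) some instances with $O(n)$ links have at least $3^n$ equilibria;*

*(b) some instance has a unique equilibrium to which no exact trajectory of (9) converges, even with variable weights $h_k\in[0,1]$, unless it lands on it after finitely many steps;*

*(c) for some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-equilibrium is PPAD-hard.*

**Proof.** (a) Apply Proposition 4 in dimension one with $A=3$, $b=0$ and $\eta=0.1$. Then $\Phi(-1/2)>0>\Phi(1/2)$, while $\Phi\to\pm\infty$ as $u\to\pm1$. There are at least three zeros. Take $n$ disjoint copies.

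(b) Take $b=0$ and $A=\begin{pmatrix}3&-3\\3&3\end{pmatrix}$. When $R=0$, the system $\Phi=0$ is invariant under rotation by a right angle. A nonzero solution could therefore be taken with $u_1>0$ and $u_2\ge0$. The first equation would give $u_2<u_1$, whereas subtracting the equations would give $u_2\ge u_1$. So zero is the only solution. The symmetric part of the Jacobian there is minus the identity.

Since $\|\Phi\|\to\infty$ at the boundary, for small $\eta$ all equilibria lie in a ball on which the symmetric part of $\Phi'$ is negative definite. There is thus exactly one equilibrium $u^*$.

Let $Y_k(u_k)$ be the signed sum of $\ln x_w$ around cycle $k$. Then $Y_k'>0$, and (9) becomes $Y^+=Y-h\Phi(u)$. For $u\ne u^*$ near $u^*$,

$$\sum_k\frac{(Y_k-Y_k^*)\,\Phi_k(u)}{Y_k'(u_k^*)}=\langle u-u^*,\Phi'(u^*)(u-u^*)\rangle+o(\|u-u^*\|^2)<0.$$

Hence, in this neighbourhood, no step with $h\ge0$ decreases $\sum_k(Y_k-Y_k^*)^2/Y_k'(u_k^*)$.

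(c) Apply Proposition 4 to the forms of Proposition 5 with $\eta=1/2$, and put $\varepsilon_0=1/(2M)$. At an $\varepsilon_0$-equilibrium,

$$\Big|\ln\frac{1+u_k}{1-u_k}-y_k(u)\Big|\le1.$$

Since $\ln19<3$, conditions (14) hold. ●

---

³ The guiding idea comes from electrical network synthesis with negative resistors [13]. Here the cycles of the graph $OD$ provide the series connections.

## 4. Networks in which all connected pairs are admissible

Section 3 used the freedom to prescribe $OD$, which is part of the model in [3, 4]. If the congestion level may be large, this freedom is unnecessary.

**Theorem 3.** *Suppose $\varphi$ is not affine on $I$. There are constants $q$ and $\varepsilon_0>0$ such that finding an $\varepsilon_0$-equilibrium is PPAD-hard for instances in $\mathcal N(q)$ in which every origin–destination pair joined by a route is admissible.*

**Proof.** Choose rational $T_1,T_2\in\operatorname{int}I$ with $g_1>g_2>0$, where $g_\nu=\varphi'(T_\nu)$. Choose a rational $\sigma>0$ such that both functions $\psi_\nu(s)=\varphi(T_\nu+s)-\varphi(T_\nu)$ are defined and strictly increasing on $[-\sigma,\sigma]$. Put $\gamma=g_1/g_2$, and fix $m\geq 2$ with $G=\gamma^m-1\ge10$. We shall choose a small rational $\eta\le\sigma$, and then a large integer $H$. Set $q=H^3$ and $\varepsilon=1/H$.

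Every origin will have private roads leading only to its listed destinations. Thus all connected pairs will be admissible.

*Reference values.* We may prescribe arbitrary base flows $\bar x_w>0$ and reference times $\bar T_w\in I$, and replace (3) by

$$|\ln(x_w/\bar x_w)+\varphi(T_w)-\varphi(\bar T_w)-\lambda_i-\mu_j|\le4\varepsilon. \tag{15}$$

To achieve this, redirect the routes of $w=(i,j)$ to a new destination $j'$. Add an origin $i'$ with links of constant time $T_1$ to $j'$ and $j$. Set $W_{j'}=K'$ and $L_{i'}=K'+K''$, and increase $W_j$ by $K''$. The two new flows are $K'-x_w$ and $K''+x_w$, so the old balance equations are preserved. Take $K',K''$ large, with $\ln(K'/K'')$ close to $\ln\bar x_w+\varphi(\bar T_w)$. The alternating sum of three inequalities (3) then gives (15).

*The construction.* A *relay* of capacity $C$ and range $a$ consists of two parallel links with times $a(f/C)^q$ and $2a$. At total flow $f$, its equilibrium time is $a+s$, where

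$$s=a\min\{(f/C)^q,2\}-a\in[-a,a].$$

Appending a constant link gives a route of time $T_\nu+s$, with reference time $T_\nu$. All direct links below have time $T_1$.

Given the system of Proposition 5, create destinations $0,1,\dots,n$. For each $k\ge1$, add an origin with two pairs, each of base flow $H^2$. One goes directly to $0$. The other goes to $k$ through a relay of capacity $H^2$ and range $\eta$, with reference time $T_1$. Write the flow of this relay as $H^2+d_k$ and its value of $s$ as $\eta u_k$. This defines $u\in[-1,1]^n$.

For each occurrence of $l$ in $\Gamma_k$, add an *amplifier*. It has destinations $j_0=0,j_1,\dots,j_m=k$, of which the interior ones are new, and $m$ new origins. Origin $r$ goes directly to $l$, with base flow $H$. It also goes to $j_r$ and $j_{r-1}$ through one shared relay of capacity $2$ and range $\sigma$. These two pairs have base flow $1$ and reference times $T_1$ and $T_2$, respectively. Denote their flows by $v_r$ and $v_r'$, and the value of $s$ in their relay by $s_r$.

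The margins are sums of base flows, except that we add $\omega b_k$ to each $W_k$ and subtract the total from $W_0$. The small rational $\omega>0$ is specified below. Taking $d_k=\omega b_k$ shows that $X\ne\emptyset$. We normalize $\mu_0=0$.

*The limit $H\to\infty$.* Balance at $k$ gives $d_k=O(H)$. Hence (15) gives $\mu_k=\psi_1(\eta u_k)+o(1)$.

In an amplifier, balance at the interior destinations gives $v_r+v'_{r+1}=2$. The two remaining flows $v_1',v_m$ are bounded, as one sees by comparing each in (15) with the direct flow from the same origin. The direct flows are therefore $H+O(1)$. It follows that $d_k=O(1)$ and that each amplifier origin has multiplier $-\mu_l+o(1)$.

Put $U_r=\mu_{j_r}-\mu_l$. The interior $U_r$ are bounded, since $v_r$ and $v'_{r+1}$ are both $e^{U_r+O(1)}$ and sum to $2$. Every subsequential limit satisfies

$$\ln v_r+\psi_1(s_r)=U_r,\qquad \ln v_r'+\psi_2(s_r)=U_{r-1},\qquad v_r+v'_{r+1}=2\quad(r<m), \tag{16}$$

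$$v_r+v_r'\gtrless2\ \Rightarrow\ s_r=\pm\sigma,\qquad d_k\gtrless0\ \Rightarrow\ u_k=\pm1. \tag{17}$$

*Solving the limiting amplifier.* First suppose $U_0=U_m=0$. If $v_r'>1$ and $U_{r-1}\le0$, then (16) and (17) give successively $s_r<0$, $v_r<1$, $U_r<0$, and, for $r<m$, $v'_{r+1}>1$. Thus $v_1'>1$ would imply $U_m<0$. Similarly, $v_1'<1$ would imply $U_m>0$. So $v_1'=1$, and induction gives $v_r=v_r'=1$ and $s_r=0$ for all $r$.

In general $U_0,U_m=O(\eta)$. By compactness, all solutions approach the one just found as $\eta\to0$. For small $\eta$, (17) therefore forces $v_r+v_r'=2$. Thus $v_r=1+z$ and $v_r'=1-z$ for a common small $z$. The amplifier sends extra flow $z$ to $k$ and no extra flow to $l$.

Linearizing (16) and eliminating $s_r$ gives

$$U_r=\gamma U_{r-1}+(1+\gamma)z+o(|z|+|U_{r-1}|).$$

Put $P=(1+\gamma)(1+\gamma+\dots+\gamma^{m-1})$. Since $U_0=-\mu_l$ and $U_m=\mu_k-\mu_l$, we obtain

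$$Pz=U_m-\gamma^mU_0+o(\eta)=g_1\eta(u_k+Gu_l)+o(\eta).$$

Choose $\omega=(1+o(1))\,g_1G\eta/(5P)$. Balance at $k$ now reads

$$d_k/\omega=y_k(u)-5|\Gamma_k|u_k/G+o(1).$$

Fix $\eta$ so small that $|d_k/\omega-y_k(u)|\le2$. By (17), in the limit $y_k(u)\ge4$ forces $u_k=1$, and $y_k(u)\le-4$ forces $u_k=-1$.

It follows that one finite $H$ guarantees (14) for all inputs. Otherwise there would be violations for arbitrarily large $H$. Each violation involves only boundedly many amplifiers into and out of one index. A subsequence with a fixed local pattern would converge to a limit contradicting the previous paragraph. With this $H$ fixed, the reduction is polynomial, and Proposition 5 completes the proof. ●

The results of Sections 2–4 can be summarized as follows.

*Given a calibrated deterrence function, compute $p_*$ from (4). If congestion stays below $p_*$, the forecast is unique and iteration (9) finds it. Above $p_*$, no algorithm has a polynomial guarantee for all networks, unless every problem in PPAD is solvable in polynomial time. Only the entropy model has no such threshold.*

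## 5. Concluding remarks

Proposition 1 uses only the concavity of $T_w$ and the bounds $0\le\pi_e^w\le1$. Uniqueness and estimate (10) therefore also hold for logit route choice, with $T_w$ the usual smoothed minimum in (1), (2) and Definition 1. In Proposition 4, the hub can be replaced by a separate direct link for each pair outside the corridors. Every admissible pair then has exactly one route, so Theorem 2, without planarity, holds for logit route choice too. Stochastic equilibria thus have the same threshold.

Two questions remain open. At $p=p_*$ we have an approximation scheme, but have not decided uniqueness. When all connected pairs are admissible, Theorems 1 and 3 place the onset of hardness between $p_*$ and a finite constant, and we do not know whether it equals $p_*$.

The negative results concern the worst case, and the constants $\varepsilon_0$ are not explicit. They do not exclude good behaviour on a particular city network. They show that above $p_*$ any guarantee must use more about the network than its congestion level and its range of trip times.
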